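\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{How Much Memory Does a Social Group Have?\\ Optimal Collaborative Learning on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of $N$ identical agents on a connected graph $G$ faces a $K$-armed bandit. Each agent has $m$ memory states and may look at one random neighbor before each pull. Su, Zubeldia and Lynch showed that on regular graphs such a group can find the best arm with failure probability $e^{-\Omega(N)}$, and attributed this to an amplification of memory by social interaction. We determine the size of this amplification on every graph. It is the P\'olya number $P_G(m)$, the number of $m$-colorings of the vertices up to automorphism.
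\begin{itemize}
\item Every $m$-state rule fails with probability at least $\exp(-O(P_G(m)))$.
\item A rule with $O(Km)$ states, given only a bound on $N$ and a target accuracy, fails with probability at most $K\exp(-\Omega(P_G(m)))$.
\end{itemize}
For fixed $K$, the two bounds match up to a constant number of bits per agent. With a large enough constant memory, the optimal failure probability is doubly exponentially small in $N$ on asymmetric graphs and on graphs of bounded degree, while on cliques it is $\exp(-N^{\Theta(1)})$. The main ingredient is a tree decomposition of an arbitrary graph that anonymous agents can store and use with a constant number of bits each.
\end{abstract}

\section{Introduction}
Many groups make good choices even though each member remembers very little:
\begin{itemize}
\item Insect colonies: a scout retains only a crude impression of a few nest sites, and the colony must still settle on the best one.
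\item Engineered swarms: small robots, sensors and molecular devices all run the same program in a few bits, without names and without a map of their network.
\end{itemize}
For one decision maker, the cost of finite memory was found by Hellman and Cover \cite{HC,CH}. An agent with $m$ states that tests two Bernoulli hypotheses, or chooses between two Bernoulli arms, can make its long-run error exponentially small in $m$ and no smaller. The error exponent therefore measures memory.

Su, Zubeldia and Lynch \cite{SZL} placed such agents on a graph. They proved that an imitation rule with $K+1$ states brings all $N$ agents to the best of $K$ arms with probability $1-e^{-\Omega(N)}$, provided the graph is connected and regular or doubly stochastic. Their explanation is that interaction creates an ``amplified shared memory''. We ask how large this shared memory is and how it depends on the graph. In the terms of Hellman and Cover: what is the smallest failure probability that any $m$-state rule can achieve on a given graph?

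The group has $m^N$ configurations, but identical agents cannot use all of them. On a clique, for instance, only the number of agents in each state matters. Symmetry is one obstacle, and there appears to be a second. An agent with many neighbors cannot remember which one it has just seen, store a pointer to one of them, or hold a locally unique name. So even on a graph with no symmetry, it is unclear whether the scattered bits can be addressed as one memory.

\medskip
\noindent{\bf Approach and key contributions}:
We show that symmetry is the only obstacle. Let $P_G(m)$ be the number of $m$-colorings of the vertices of $G$, not necessarily proper, up to automorphism. Let $\eps(G,m)$ be the infimum of the failure probabilities of $m$-state rules. For a fixed bandit with $0<p_2<p_1<1$, every connected graph satisfies
\[
\Omega\big(P_G(\lfloor m/(C_0K)\rfloor)\big)-\log K\;\le\;\log\frac1{\eps(G,m)}\;\le\;O\big(P_G(m)\big)
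\]
for $m\ge 2C_0K$, where $C_0$ is an absolute constant. The right inequality is a short Markov chain argument. The left one is our main result and has three parts.
\begin{itemize}
\item We prove that every graph has a tree decomposition that determines its edges and can be decoded from $O(1)$ bits per vertex with $O(1)$ working bits per vertex. There is no assumption on degrees. The proof finds a sparse graph among near-twin vertices at every scale, and then serves all scales at once with a bounded number of hash bits.
\item We use the decomposition to turn one $m$-coloring into a counter with at least $P_G(m)$ values.
\item We run the counter by asynchronous observation of random neighbors. The group commits to the first arm whose run of rewards exhausts the counter.
\end{itemize}
As in \cite{HC,CH}, memory is the resource under study and time is unrestricted. Our rule is very slow and uses very small transition probabilities.

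\section{Related Work}
\begin{itemize}
\item {\bf Learning with finite memory: }
Optimizing over randomized time-invariant rules, and approaching the optimum through rare transitions, follows \cite{HC,CH}. Leighton and Rivest \cite{LR} used tree formulas for Markov chains to bound the power of finite memory. Our converse applies that idea to a quotient chain.

\item {\bf Collaborative bandits: }
Imitation dynamics are analyzed on cliques in \cite{CKV,LA} and on regular or doubly stochastic graphs in \cite{SZL}. Li et al.\ \cite{Li} treat general graphs using synchronous rounds, knowledge of degrees, and queues of random-walk tokens. These works study particular dynamics and also address speed. We know of no earlier failure bound in this model that is better than exponential in $N$, and of no converse that covers all rules.

\item {\bf Anonymous finite-state networks: }
Such networks can use linear space when degrees are bounded \cite{Ang,CGHE}. With no restriction on the graph, the strongest class of automata in \cite{CGHE} decides exactly those properties of label counts that lie in nondeterministic logarithmic space. Our counter gives a bound for each individual graph, covering both extremes and all cases between them. We borrow two standard devices: phases modulo three for synchronization (see \cite{EW,CGHE}) and a slow clock for detecting absence \cite{SCWB}.

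\item {\bf Definable decompositions: }
We describe computations in monadic second-order logic with transitive closure, whose ability to count is shown in \cite{FBV}. Blumensath and Courcelle \cite{BC} study which graph classes can be ordered without the transitive closure operator. Campbell et al.\ \cite{Cam} show that a laminar family can be turned into a tree by modular counting, and Lemma \ref{lem:marks} is a variant of their result. We compare trees in the manner of Lindell \cite{Lin}.

\item {\bf Near-twins and color refinement: }
Near-twins were used in \cite{Gaj} to recover a sparse graph from a dense one at one fixed scale. Telling vertices apart by random neighbor counts is familiar from the analysis of color refinement; see \cite{AKM} and its references. Here the graph is arbitrary and the number of scales is unbounded.
\end{itemize}

\section{Model}
\subsubsection*{Social group}
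The agents are the vertices of a connected undirected graph $G=(V,E)$ with $N\ge2$ vertices. We write $A$ for its adjacency matrix and $V_u$ for the set of neighbors of $u$. The agents have independent Poisson clocks of a common rate.

\subsubsection*{Learning goal}
There are $K\ge2$ arms. Pulls give independent Bernoulli rewards, with means $p_1>p_2\ge\dots\ge p_K$. The arms are presented in an unknown order. The group \emph{succeeds} if every agent pulls the best arm infinitely often and the other arms finitely often. Otherwise it \emph{fails}.

\subsubsection*{Bounded memory and learning dynamics}
An \emph{$m$-state rule} is time-invariant and common to all agents. The initial memory states are i.i.d., with a law specified by the rule. When its clock ticks, an agent takes two steps.
\begin{enumerate}
\item It sees the state of a uniformly random neighbor and draws a choice $c\in\{0,\dots,K\}$ from a law that depends on that state and its own. It pulls arm $c$, or no arm if $c=0$.
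\item It draws its new state from a law that depends on the two states, on $c$, and on the reward.
\end{enumerate}
The rule is \emph{restricted} if the second step does not depend on the neighbor's state. This is the memory constraint of \cite{SZL}. Our converse holds for all rules, and the rule we construct is restricted.

For a given bandit, $\eps(G,m)$ is the infimum over $m$-state rules of the largest failure probability over the orders of the arms.

\subsubsection*{System state}
A configuration is a coloring $V\to\{0,\dots,m-1\}$. The \emph{P\'olya number} $P_G(m)$ is the number of orbits of $\Aut(G)$ on these colorings. An orbit has at most $|\Aut(G)|$ elements and determines the size of each color class, so
\begin{equation}\label{eq:polya}
\max\left\{\frac{m^N}{|\Aut(G)|},\ \binom{N+m-1}{m-1}\right\}\le P_G(m)\le m^N .
\end{equation}

\section{Main Results}
Subsection \ref{sec:learn} gives the bounds on the failure probability. Subsection \ref{sec:org} states the structural results behind them, and Subsection \ref{sec:ex} evaluates the bounds on several families of graphs.

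\subsection{Learnability}\label{sec:learn}
We begin with the converse.

\begin{theorem}\label{thm:lower}
Suppose that $0<p_2<p_1<1$, and let $\theta=\min\{p_2/p_1,\ (1-p_1)/(1-p_2)\}$. For every $G$ and $m$,
\[
\eps(G,m)\ge\tfrac12\,\theta^{\,2P_G(m)}.
\]
\end{theorem}
The proof views the group as a Markov chain on orbits. It is given in Appendix \ref{app:lower}. Our main theorem says that this many states are available to the group on every graph.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. For all $K,m,N\ge2$ and $\eta\in(0,1)$, there is a restricted rule with at most $C_0Km$ states whose failure probability is at most
\[
\sum_{k=2}^K\Big(\frac{p_k}{p_1}\Big)^{P_G(m)}+\eta
\]
on every connected graph $G$ with between $2$ and $N$ vertices, for every bandit with $p_1\ge\eta$ and every order of the arms.
\end{theorem}
The proof is deferred to Appendix \ref{app:upper}.

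\begin{remark}
The rule is not told the graph or the means. Its states and its program do not depend on $N$ or $\eta$. These two numbers enter only through the biases of its coins.
\end{remark}

Letting $\eta\to0$ and combining the two theorems gives the following.

\begin{corollary}\label{cor:main}
If $0<p_2<p_1<1$ and $m\ge2C_0K$, then every connected graph satisfies
\[
P_G\Big(\Big\lfloor\frac m{C_0K}\Big\rfloor\Big)\log\frac{p_1}{p_2}-\log K\;\le\;\log\frac1{\eps(G,m)}\;\le\;2P_G(m)\log\frac1\theta+\log2 .
\]
\end{corollary}

\subsection{Organizing the Shared Memory}\label{sec:org}
We first fix a language for computations that use $O(1)$ bits per agent. Its variables range over subsets of $V$, and vertices are treated as singletons. The atomic formulas are ``$X\subseteq Y$'' and ``some edge joins $X$ to $Y$''. \emph{Formulas} are built from these by Boolean connectives, quantifiers, and reflexive transitive closure of a relation between tuples of sets. This is the logic MSO(TC) \cite{FBV}. When a coloring $\chi$ is present, a \emph{colored formula} may also use the atom
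\begin{equation}\label{eq:atom}
X\ne\emptyset\quad\text{and}\quad\min_{u\in X}\chi(u)\le\min_{v\in Y}\chi(v),
\end{equation}
where $\min\emptyset=\infty$.

Let $\calT$ be a laminar family of nonempty subsets of $V$ that contains $V$ and all singletons. Its members are called \emph{blocks}. Under inclusion they form a rooted tree, and every non-singleton block is partitioned by its two or more children. A \emph{cell decomposition} of $G$ consists of such a family together with an ordered partition $\pi_B$ of each non-singleton block $B$ into \emph{cells}, subject to one condition:
\begin{equation}\label{eq:cell}
\text{for $u,v$ in different children of $B$, the entry $A(u,v)$ depends only on their cells in $\pi_B$.}
\end{equation}
A linear order on $V$ gives a trivial cell decomposition, but in general it cannot be recovered from $O(1)$ bits per vertex. The next theorem says that some cell decomposition always can.

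\begin{theorem}\label{thm:decomp}
There are formulas $\mathrm{Block}(B;\bar Z)$ and $\mathrm{Order}(B,u,v;\bar Z)$ with the following property. Every graph with at least two vertices has a tuple of sets $\bar Z$ for which these formulas define the blocks and the ordered partitions of a cell decomposition.
\end{theorem}

The proof is in Appendix \ref{app:decomp}. Each block gets a scale $s$ and a connected auxiliary graph of degree polynomial in $s$. We use that graph to cut the block into ordered bags of size polynomial in $s$. Counting neighbors in the bags then separates any two vertices whose neighborhoods in the block differ in more than $s$ places. The children are chosen to absorb the remaining differences.

Call $\bar Z$ \emph{valid} if the two formulas define a cell decomposition with it. Validity is itself expressed by a formula.

\begin{theorem}\label{thm:counter}
There is a colored formula $\mathrm{Step}(R,I,F;\bar Z)$ with the following property. Let $\bar Z$ be valid, let $\chi:V\to\{0,\dots,m-1\}$, and suppose that $F=\chi^{-1}(m-1)$ is not all of $V$. Then exactly one pair $(R,I)$ satisfies $\mathrm{Step}$, and $I$ is a single vertex outside $R\cup F$. Define the successor of $\chi$ by resetting $R$ to color $0$ and adding $1$ to the color of $I$. Then the successors of the all-$0$ coloring reach the all-$(m-1)$ coloring after exactly $L-1$ steps, for some $L\ge P_G(m)$.
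\end{theorem}
The proof is in Appendix \ref{app:counter}. It also yields a statement that does not involve learning.

\begin{corollary}\label{cor:order}
One fixed formula of MSO(TC), with suitable set parameters, defines a linear order on the vertices of every graph that has no nontrivial automorphism.
\end{corollary}

\subsection{Symmetry vs Connectivity}\label{sec:ex}
In the following examples the bandit is fixed, $0<p_2<p_1<1$, and $N\to\infty$. All statements follow from Corollary \ref{cor:main} and \eqref{eq:polya}.

\begin{example}
Suppose that $|\Aut(G)|\le c^N$. For every sufficiently large constant $m$, depending on $c$ and $K$,
\[
\eps(G,m)=\exp\big(-2^{\Theta(N)}\big).
\]
This covers all asymmetric connected graphs, and hence almost all graphs. It also covers connected graphs of fixed maximum degree $\Delta$, for which $|\Aut(G)|\le N(\Delta!)^N$. On asymmetric graphs,
\[
\log\log(1/\eps(G,m))=N(\log m-O(\log K))+O(1).
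\]
Thus the group does as well as one agent holding all of its bits, apart from $O(\log K)$ bits per member.
\end{example}

\begin{example}
On a clique or a star, $P_G(m)=\Theta(N^{m-1})$ for fixed $m$. Hence $\eps(G,m)=\exp(-N^{\Theta(1)})$ for every constant $m\ge2C_0K$. The clique has the smallest P\'olya number of all graphs. Consequently, for every fixed integer $d\ge1$, $O(Kd)$ states give failure probability $\exp(-\Omega(N^d))$ on \emph{every} connected graph.
\end{example}

\begin{example}
Let $G$ be the tree whose root has $n$ children, each with $n$ leaves. Then $P_G(m)=m\binom{T+n-1}{n}$, where $T=m\binom{n+m-1}{m-1}$. For constant $m\ge3C_0K$ this gives $\eps(G,m)=\exp(-2^{\Theta(\sqrt N\log N)})$.
\end{example}

A balanced complete bipartite graph and a uniformly random graph have nearly the same degrees, and both have constant conductance. Yet the error exponent is polynomial in $N$ on the first and exponential in $N$ on the second. On the other hand, a graph and its complement obey the same bounds whenever both are connected.

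\section{Concluding Remarks}
We showed that the shared memory of a group of identical agents is its number of configurations up to symmetry, with a loss of $O(\log K)$ bits per agent. This determines the optimal failure probability of collaborative learning on every connected graph to the same accuracy.

Our construction is an existence result: $C_0$ is large, and we have not tried to control the learning time. It remains open which failure probabilities can be reached within a given time, or by a rule whose coin biases do not depend on $N$.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use the following formula \cite[Chapter 6, \S3]{FW}. Let $W$ be the set of transient states of a finite Markov chain with matrix $T$, and let $S$ be a set of recurrent states. Consider the maps $f$ from $W$ to the state space that have no cycle and no fixed point. Give $f$ the weight $\prod_{x\in W}T(x,f(x))$. Starting from $x_0\in W$, the probability that the first recurrent state visited lies in $S$ is the total weight of the maps whose iterates lead from $x_0$ into $S$, divided by the total weight of all the maps.

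Fix an $m$-state rule. Let $p=(p_1,\dots,p_K)$, and obtain $p'$ by exchanging the first two entries. The rule commutes with $\Aut(G)$. So the probability that the next tick makes the choice $c$ and leads into the orbit $O'$ depends on the current configuration only through its orbit $O$. Call this probability $T_p(O,c,O')$. The orbits thus form a Markov chain with $P=P_G(m)$ states, whose initial law does not depend on $p$.

For $c=0$, the number $T_p(O,c,O')$ does not depend on $p$. For $c\ge1$ it equals $\alpha p_c+\beta(1-p_c)$, where $\alpha,\beta\ge0$ do not depend on $p$. Hence
\begin{equation}\label{eq:ratio}
\theta\,T_p(O,c,O')\le T_{p'}(O,c,O')\le\theta^{-1}T_p(O,c,O').
\end{equation}
In particular, the two chains have the same closed classes, and the same choices are possible in each class.

Let $\mathcal E$ be the event that arm $1$ is the only arm pulled infinitely often. Every choice that is possible in the closed class entered is almost surely made infinitely often. So, up to a null set, $\mathcal E$ is the event of entering a certain union $S$ of closed classes, the same for $p$ and $p'$. Each weight in the formula has at most $P$ factors, and \eqref{eq:ratio} gives
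\[
\mathbb P_{p'}(\mathcal E)\ge\theta^{2P}\,\mathbb P_p(\mathcal E).
\]
Under $p$ success implies $\mathcal E$, and under $p'$ the event $\mathcal E$ implies failure. Thus the rule fails with probability at least $1/2$ under $p$, or with probability at least $\theta^{2P}/2$ under $p'$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
This appendix uses Theorems \ref{thm:decomp} and \ref{thm:counter}, which are proved independently below.

We first work with synchronous rounds. The state of an agent includes a color $\chi(v)\in\{0,\dots,m-1\}$, an arm index and a \emph{flag}. In each round every agent learns two bits: whether some neighbor's flag is raised, and whether any flag in the group is raised. It pulls its arm and moves to a random new state that depends on its state, the two bits and the reward. Our programs branch only on the second bit, so all agents are always at the same instruction. A set of vertices is stored in one bit per agent.

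\subsection{Evaluating formulas}
\begin{lemma}\label{lem:eval}
Every colored formula $\varphi$ has a synchronous procedure that leaves $\chi$ and the arguments unchanged, ignores rewards, and uses a number of additional bits per agent that depends only on $\varphi$. For all $N,m$ and $\xi>0$, its coin biases can be chosen so that, on every graph with at most $N$ vertices and every input, it halts almost surely and returns the truth value of $\varphi$ with probability at least $1-\xi$.
\end{lemma}
\begin{proof}
We use induction on $\varphi$. To test $X\subseteq Y$, the agents in $X\setminus Y$ raise their flags. To test for an edge between $X$ and $Y$, the agents in $X$ raise their flags, and then the agents in $Y$ that saw a flagged neighbor raise theirs. Boolean connectives are immediate.

For \eqref{eq:atom}, return false if $X$ is empty. Otherwise alternate between two steps. In the first, each $u\in X$ raises its flag with probability $\delta^{2\chi(u)}$, and any flag returns true. In the second, each $v\in Y$ raises its flag with probability $\delta^{2\chi(v)+1}$, and any flag returns false. The smallest exponent that occurs, say $b$, belongs only to the side with the right answer. The expected number of iterations is at most $\delta^{-b}$, and each gives the wrong answer with probability at most $N\delta^{b+1}$. So the error is at most $N\delta$.

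The remaining two cases use loops with a \emph{timeout}. After each iteration every agent raises its flag with probability $\delta$, and any flag returns false.
\begin{itemize}
\item For $\exists X\,\psi$, an iteration draws $X$ uniformly and returns true if $\psi$ holds.
\item To test whether $\bar Y$ is reachable from $\bar X$ along $\psi$, start with $\bar U=\bar X$. An iteration returns true if $\bar U=\bar Y$. Otherwise it draws $\bar U'$ uniformly, and replaces $\bar U$ by $\bar U'$ if $\bar U'=\bar X$ or $\psi(\bar U,\bar U')$ holds.
\end{itemize}
Suppose that $\psi$ is evaluated exactly. Then neither loop returns true wrongly. If the formula is true and there is no timeout, the loop returns true almost surely; in the second case this is because the walk is irreducible on the tuples reachable from $\bar X$. There are finitely many graphs and inputs, so a small enough $\delta$ makes the error at most $\xi/2$. The expected number of iterations is at most $1/\delta$. It therefore suffices to evaluate $\psi$ with error at most $\xi\delta/2$.
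\end{proof}

\subsection{The learning program}
\begin{enumerate}
\item Draw $\bar Z$ uniformly until it is valid.
\item Go through the arms cyclically, giving each a \emph{trial}. A trial sets $\chi\equiv0$ and repeats the following.
\begin{enumerate}
\item All agents pull the current arm. If some reward is $0$, the trial ends.
\item If $\chi\equiv m-1$, all agents \emph{commit} to the current arm and the program stops.
\item Set $F=\chi^{-1}(m-1)$, draw $(R,I)$ uniformly until $\mathrm{Step}$ holds, and replace $\chi$ by its successor.
\end{enumerate}
\end{enumerate}
Only two fixed formulas are evaluated, so the program has $O(Km)$ states.

Suppose first that all evaluations are exact, and condition on $\bar Z$. By Theorem \ref{thm:counter}, a trial of the arm with mean $p_k$ ends in commitment with probability $p_k^{|V|L}$. The expected number of cycles started is therefore at most $p_1^{-|V|L}$. So the program commits almost surely, and it commits to the arm with mean $p_k$ with probability at most
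\[
(p_k/p_1)^{|V|L}\le(p_k/p_1)^{P_G(m)}.
\]

Count each evaluation as one instruction. The expected number of instructions executed is bounded uniformly over graphs with at most $N$ vertices and bandits with $p_1\ge\eta$. Choose $T_1$ so that this number exceeds $T_1$ with probability at most $\eta/4$. Apply Lemma \ref{lem:eval} with $\xi=\eta/(4T_1)$. Then choose $T_2$ so that the first $T_1$ instructions take more than $T_2$ rounds with probability at most $\eta/4$. Outside an event of probability $3\eta/4$, the synchronous program makes the same commitment as the exact one within $T_2$ rounds.

\subsection{Removing synchrony}
Each agent also stores a phase in $\mathbb Z_3$ and two bits, \emph{near} and \emph{any}. Initially these are all zero and all flags are down. At a tick, the agent acts as follows.
\begin{itemize}
\item If the observed neighbor's phase is its own plus one, it \emph{advances}. Otherwise it advances \emph{spontaneously} with probability $\delta_0$. To advance, it performs one synchronous transition, using \emph{near} and \emph{any} as the two bits. It then increments its phase, clears \emph{near}, and sets \emph{any} to its new flag.
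\item If it does not advance and the neighbor has the same phase, it replaces \emph{near} by the OR of \emph{near} and the neighbor's flag, and \emph{any} by the OR of the two \emph{any} bits.
\end{itemize}
A committed agent keeps its state, with its flag down, and pulls its arm at every tick.

Call a configuration \emph{settled} if all phases agree and every agent holds the two bits prescribed by the synchronous model. The initial configuration is settled. A settled configuration does not change until some agent advances spontaneously. Suppress further spontaneous advances from that moment. Then every agent advances exactly once, using the correct bits, and no bit is wrongly set to $1$.

At most $3N$ changes occur in this way. Since $G$ is connected, until the configuration is settled again there is an agent that changes upon observing a suitable neighbor. Each tick is this observation with probability at least $N^{-2}$. So the expected number of ticks is at most $3N^3$, and a second spontaneous advance interferes with probability at most $3N^3\delta_0$. With $\delta_0=\eta/(12N^3T_2)$, the first $T_2$ rounds are simulated correctly except with probability $\eta/4$.

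It remains to make the rule restricted. An uncommitted agent uses only the neighbor's phase, flag and \emph{any} bit, which together take $12$ values. Let it store a uniform guess of this triple, drawn initially and again after each tick. If the guess is wrong, it pulls no arm and only redraws the guess. If the guess is right, it pulls its current arm and acts as above, reading the triple from the guess. Its new state now depends only on its old state, its choice and its reward. A guess affects nothing until the tick at which it is used, so this change only thins each clock independently by a factor of $12$. The rule still has $O(Km)$ states. \qed

\section{Proof of Theorem \ref{thm:decomp}}\label{app:decomp}

\subsection{Definability}
\emph{Definable} means definable by a formula that does not depend on the graph, using the parameters chosen so far. We use the following facts freely; see also \cite{FBV}.
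\begin{itemize}
\item If the state of a loop is a bounded tuple of sets and its step is definable, then its result is definable by transitive closure.
\item The relation $|X|=|Y|$ is definable, by repeatedly deleting one element from each set. So cardinalities serve as numbers, and tuples of them as numbers up to any fixed power of $N$. Loops define order, addition and multiplication.
\item We identify an ordered partition with its linear preorder. If it is definable, so is its $i$th cell. Two strings of polynomial length with definable numerical entries can be compared lexicographically. So refining a definable ordered partition by such strings gives a definable ordered partition.
\end{itemize}

\begin{lemma}\label{lem:marks}
Let $\calT$ be a definable family of blocks. Every subfamily of $\calT$ can be coded by a bounded tuple of sets in such a way that membership in the subfamily is definable.
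\end{lemma}
\begin{proof}
A function $w:V\to\mathbb Z_{13}$ takes four sets to store. Let it code the family of blocks on which its sum is a nonzero square. The nonzero squares are $1,3,4,9,10,12$, and $1=4+10=3+11=6+8$ in $\mathbb Z_{13}$. By scaling, every nonzero residue is a sum of two nonzero residues with any prescribed quadratic characters. By induction the same holds for two or more summands.

Given a subfamily, we can thus assign nonzero residues to the blocks from the root down, so that exactly the members of the subfamily get squares and each non-singleton block gets the sum of its children's residues. Let $w$ be the assignment on singletons.
\end{proof}
So a bounded number of \emph{marks} on each block may be used as parameters, or as the state of a loop.

\subsection{Hashing at all scales}
A \emph{test} is a nonzero vector $z\in\{-1,0,1\}^V$. Its \emph{size} is the size of its support. Sets $X_1,\dots,X_M$ \emph{pass} the test if $\sum_{v\in X_i}z_v\ne0$ for some $i$. A family of tests is \emph{$c$-sparse} if, for every integer $t\ge2$, each vertex lies in the support of at most $t^c$ tests of size at most $t$.

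\begin{lemma}\label{lem:hash}
For every positive integer $c$ there is $M$ such that every $c$-sparse family of tests is passed by some $M$ sets.
\end{lemma}
\begin{proof}
Put $r=2c+6$ and $h=8r$, and let the integer $a_0$ be sufficiently large in terms of $c$.

Join two vertices if they lie in a common support of size less than $a_0$. This graph has a proper coloring with $a_0^{c+1}$ colors, and the color classes pass all tests of size less than $a_0$.

Every other test has size in $[a_i,a_i^2)$ for one $i\ge0$, where $a_i=a_0^{2^i}$. We treat the three residues of $i$ modulo $3$ separately, so fix a residue and discard the other tests. We will choose values $x_v\in\{0,1\}^h$ with $\sum_vz_vx_v\ne0$ for all remaining tests. This proves the lemma with $M=a_0^{c+1}+3h$.

There is one stage for each $a=a_i$ in the residue class, so stage $a$ is followed by stage $a^8$. A vertex is \emph{live} if its value has not been chosen. At the start of stage $a$ we require:
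\begin{itemize}
\item[(i)] every test of size less than $a$ is passed, whatever values the live vertices get;
\item[(ii)] every test of size $t\ge a$ has at least $t/\sqrt a$ live vertices in its support.
\end{itemize}
Both hold at the first stage, when all vertices are live. In stage $a$, each live vertex independently stays live with probability $a^{-3}$ and otherwise gets a uniform value. We define a bad event for each test of size $t\ge a$.

If $a\le t<a^2$, the test is bad if at least $r$ vertices of its support stay live, or if the sum of $z_vx_v$ over all non-live vertices has absolute value less than $r$ in every coordinate. The first alternative has probability at most $(a^2a^{-3})^r$. Now condition on a live set for which it does not occur. The coordinates are then independent, and each contains at least $\sqrt a-r$ fresh fair bits with signs. Such a sum takes any given value with probability at most $(\sqrt a-r)^{-1/2}$. So the bad event has probability at most
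\[
a^{-r}+\big(2r(\sqrt a-r)^{-1/2}\big)^h\le2a^{-r}.
\]

If $t\ge a^8$, the test is bad if fewer than $ta^{-4}$ vertices of its support stay live. The mean is at least $ta^{-7/2}$. By Chernoff's bound, the probability is at most $\exp(-ta^{-7/2}/8)\le\exp(-2ta^{-4})$.

If no bad event occurs, then (i) and (ii) hold for $a^8$. Put $\lambda=a^{-4}$, and let $y_z=e^{\lambda t}\,\mathbb P(z\text{ is bad})$ for a test $z$ of size $t\ge a$. For every vertex $v$,
\[
\sum_{z:\,z_v\ne0}y_z\le2e\,a^{2c-r}+\sum_{t\ge a^8}t^ce^{-\sqrt t}\le\lambda/2 .
\]
Write $z'\sim z$ if the supports meet. Since $1-y\ge e^{-2y}$ on $[0,1/2]$,
\[
y_z\prod_{z'\sim z}(1-y_{z'})\ge y_ze^{-\lambda t}=\mathbb P(z\text{ is bad}).
\]
This is the hypothesis of the asymmetric Lov\'asz local lemma, so some outcome avoids all bad events. Once $a>N$, give the live vertices arbitrary values.
\end{proof}

\subsection{The blocks}\label{app:blocks}
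Fix a set $B\subseteq V$ and an integer $s\ge0$. For $u,v\in B$ let
\[
D(u,v)=\{w\in B:\ A(u,w)\ne A(v,w)\}.
\]
Call $u$ and $v$ \emph{close} if $|D(u,v)|\le s$. Let $Q(y)$ be the set of vertices of $B$ close to $y$; it contains $y$. Write $y\to u$ if $u\in D(y,y')$ for at least a fraction $1/(2s+4)$ of the vertices $y'\in Q(y)$. By double counting, at most $s(2s+4)\le(s+2)^3$ arrows leave each vertex.

Let $H_s[B]$ be the graph on $B$ that joins two distinct vertices if each can be reached from the other along at most three arrows. It is definable from $B$ and $s$, and its degrees are at most $3(s+2)^9\le(s+2)^{11}$. For $s=0$ it has no edges.

Let $s_0=0$ and $s_j=2^{2^{j-1}}$ for $j\ge1$, and put $\sigma_j=s_j+2$. Then
\begin{equation}\label{eq:scales}
\sigma_{j+1}\le\sigma_j^2,\qquad\prod_{i\le j}\sigma_i\le\sigma_j^4 .
\end{equation}
For the second inequality with $j\ge1$, use $\sigma_i\le s_i^2$ for $i\ge1$ and $s_1\cdots s_j=s_j^2/2$.

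Let $J$ be least with $s_J\ge N$, and set $\calP_J=\{V\}$. For $j<J$, obtain $\calP_j$ by replacing each $B\in\calP_{j+1}$ with the components of $H_{s_j}[B]$. Then $\calP_0$ consists of singletons. The blocks are the members of $\calP_0\cup\dots\cup\calP_J$. They are definable, because a loop starting from $V$ finds the member of $\calP_j$ that contains a given vertex.

A non-singleton block $B$ lies in $\calP_{j+1}\setminus\calP_j$ for exactly one $j$. We call $j$ its \emph{level} and $s=s_j$ its \emph{scale}, and we write $\sigma=s+2$. Its children are the components of $H_s[B]$. Those that are not singletons have smaller levels. From now on, closeness and arrows in a block refer to its own scale, and $\poly(\sigma)$ denotes a quantity bounded by $\sigma^c$ for an absolute constant $c$.

Each such block carries a definable \emph{connected} graph $H_B$. If $j+1=J$, it is the complete graph. Otherwise it is the component $B$ of the graph $H_{s_{j+1}}[B^+]$, where $B\subseteq B^+\in\calP_{j+2}$. By \eqref{eq:scales}, the degrees of $H_B$ are $\poly(\sigma)$ in both cases.

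We will apply Lemma \ref{lem:hash} in the following form.

\begin{lemma}\label{lem:blocktests}
Suppose that each non-singleton block has a family of tests, supported in the block and of size greater than its scale. Suppose that, in the family of each block and for every $t$, each vertex lies in the support of at most $t\cdot\poly(\sigma)$ tests of size at most $t$. Then a bounded number of sets passes the tests of all blocks.
\end{lemma}
\begin{proof}
The non-singleton blocks containing a vertex have distinct scales. Only those of scale less than $t$ have tests of size at most $t$. There are at most $t$ of them, each with $\sigma\le t+1$. So the union of the families is $c$-sparse for an absolute constant $c$.
\end{proof}

\subsection{Cutting each block into small bags}
\begin{lemma}\label{lem:bags}
With a bounded number of parameters, one can define in all non-singleton blocks simultaneously an ordered partition into \emph{bags} of size $\poly(\sigma)$.
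\end{lemma}
\begin{proof}
\emph{Step 1: beacons.}
Fix a block $B$ of scale $s$. A child is \emph{large} if it has more than $s$ vertices and \emph{small} otherwise. Two disjoint sets \emph{touch} if an edge of $H_B$ joins them. A \emph{cluster} is a union of small children that is connected under touching.

Choose a maximal family of disjoint, pairwise non-touching clusters with sizes in $(s,2s]$. The \emph{beacons} of $B$ are the chosen clusters and the large children. They are disjoint and each has more than $s$ vertices. If there are beacons, designate one as the \emph{root beacon}. Place one mark on the children inside chosen clusters, and another on the children inside the root beacon. The chosen clusters are exactly the maximal clusters of children with the first mark. Each block has at most one parent, so Lemma \ref{lem:marks} makes the beacons and root beacons of all blocks definable at once.

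Call a small child \emph{free} if it neither lies in nor touches a chosen cluster. A cluster of free children has at most $s$ vertices. Otherwise, adding one child at a time would produce a subcluster with size in $(s,2s]$, against maximality. In particular, if $B$ has no beacon then $|B|\le s$.

Suppose that $B$ has beacons. Form the graph $\Gamma_B$ from $H_B$ by adding a clique on every small child and on every maximal cluster of free children. It is definable and connected, and its degrees are $\poly(\sigma)$. A vertex in a non-free small child is within $\Gamma_B$-distance $2$ of a beacon. A maximal cluster of free children touches a large child or a non-free small child. So every vertex is within distance $4$ of a beacon. Join two beacons if their distance is at most $9$. Since $\Gamma_B$ is connected, this \emph{beacon graph} is connected.

\emph{Step 2: a cover.}
We define a cover $\calU(B)$ of each block recursively. If $B$ is a singleton or has no beacon, let $\calU(B)=\{B\}$. Otherwise the \emph{seeds} of $B$ are its chosen clusters and the members of $\calU(B')$ for its large children $B'$. Each beacon is a union of seeds. Let $\calU(B)$ consist of the radius-$9$ neighborhoods of the seeds in $\Gamma_B$. These sets cover $B$.

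Let $g_j\ge1$ be the least bound, over blocks of level at most $j$, on both the size of a member of the cover and the number of members through a vertex. Put $g_{-1}=1$. Balls of radius $9$ have size $\poly(\sigma)$, so
\[
g_j\le\poly(\sigma_j)\max\{2s_j,g_{j-1}\}.
\]
By \eqref{eq:scales}, $g_j\le\sigma_j^{c_1}$ for an absolute integer $c_1$. Write $n=\sigma^{c_1}$.

\emph{Step 3: fingerprints.}
Give $B$ the test $\mathbf 1_Y-\mathbf 1_{Y'}$ for any two distinct beacons $Y,Y'$ that meet a common member of $\calU(B)$. Its size exceeds $s$. A vertex lies in at most one beacon $Y$ of $B$, and if $|Y|\le t$ then $Y$ occurs in at most $2tn^2$ tests. By Lemma \ref{lem:blocktests}, a bounded tuple $X_1,\dots,X_M$ passes all these tests, and we add it to the parameters. The \emph{fingerprint} of a beacon $Y$ is $(|Y\cap X_i|)_{i\le M}$. Distinct beacons that meet a common member of $\calU(B)$ have distinct fingerprints.

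\emph{Step 4: addresses.}
We define letters that act on sets $X$. Given $j$, let $B$ be the level-$j$ block containing $X$. If $X$ is empty, or $B$ does not exist or has no beacon, the three letters below leave $X$ unchanged. Otherwise:
\begin{itemize}
\item $\mathrm{start}_j$ replaces $X$ by the root beacon of $B$;
\item $\mathrm{grow}_j$ replaces $X$ by its radius-$9$ neighborhood in $\Gamma_B$;
\item $\mathrm{select}_{j,f}$ replaces $X$ by the union of the beacons of $B$ that meet $X$ and have fingerprint $f$.
\end{itemize}
There is also an idle letter. Letters are bounded tuples of numbers, ordered lexicographically, and their action is definable.

We claim that each member of $\calU(B)$ is obtained from $B$ by a word of length at most $\ell(B)$, where $\ell(B)$ is twice the number of blocks properly contained in $B$. If $\calU(B)=\{B\}$, use the empty word. Otherwise the member is grown from a seed in some beacon. Take a simple path $Y_0,\dots,Y_q$ in the beacon graph from the root beacon to that beacon.

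The letter $\mathrm{start}_j$ gives $Y_0$. For $i<q$, some seed in $Y_i$ is within distance $9$ of $Y_{i+1}$. We reach this seed from $Y_i$ by induction if $Y_i$ is a large child, and by the empty word otherwise. Then $\mathrm{grow}_j$ gives a member of $\calU(B)$ that meets $Y_{i+1}$. By Step 3, selecting the fingerprint of $Y_{i+1}$ gives exactly $Y_{i+1}$. In $Y_q$ we go to the desired seed and grow it. Distinct beacons use distinct children, so the total length is at most $\sum_{B'}(\ell(B')+2)=\ell(B)$, where $B'$ runs over the children. This proves the claim.

Note that $\ell(B)\le4N$. The \emph{address} of $v\in B$ is the lexicographically least word of length $4N$ that takes $B$ to a set of size at most $n$ containing $v$. It exists by the claim. The bags are the classes of vertices with equal address, ordered by address. Each has size at most $n$.

Finally, the condition ``some word of length $i$ takes $X$ to a set of size at most $n$ containing $v$'' is definable by transitive closure on pairs $(X,i)$. So a loop produces the address of $v$ letter by letter, always taking the least letter that preserves the condition for the remaining length. Running two such loops together compares two addresses without storing them.
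\end{proof}

\subsection{Separating vertices that are not close}
\begin{lemma}\label{lem:close}
With a bounded number of further parameters, one can define in all non-singleton blocks simultaneously an ordered partition in which any two vertices of the same cell are close.
\end{lemma}
\begin{proof}
Fix a block $B$ with bags of size at most $n=\poly(\sigma)$. Given sets $X'_1,\dots,X'_M$, we refine the bags twice. The first refinement sorts the vertices $u$ by the numbers $|V_u\cap F\cap X'_i|$, over all bags $F$ and all $i$. The second sorts them by the numbers $|V_u\cap C|$, over all cells $C$ of the first refinement. Both are definable. It remains to choose the sets $X'_i$, and the objects used for this need not be definable.

A \emph{pair} is a set of two vertices in the same bag. The pairs $\{u,v\}$ and $\{y,y'\}$ \emph{cross} if the submatrix of $A$ with rows $u,v$ and columns $y,y'$ is a permutation matrix. Crossing is symmetric, and it implies $y,y'\in D(u,v)$ and $u,v\in D(y,y')$.

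For each pair $e=\{u,v\}$ that is not close, choose a set $W(e)\subseteq D(u,v)$ of size $s+1$. Say that $e$ \emph{requests} the pairs that cross it and meet $W(e)$. There are at most $(s+1)n$ of them. A pair is \emph{popular} if the pairs requesting it together contain more than $s$ vertices. An unpopular pair therefore has at most $s^2$ requesters.

For a pair $\{u,v\}$ and a set $W\subseteq D(u,v)$ of size $s+1$, \emph{testing the pair on $W$} means taking as a test the vector $A(u,\cdot)-A(v,\cdot)$, restricted to the union of the bags that meet $W$. This test has size greater than $s$. If it is passed, the first refinement separates $u$ from $v$. We use two kinds of tests.
\begin{itemize}
\item[(a)] Each popular pair is tested on some $s+1$ vertices of its requesters.
\item[(b)] A pair $e$ that is not close is tested on $W(e)$, provided that each vertex of $W(e)$ lies in an unpopular pair requested by $e$.
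\end{itemize}
A test of kind (a) uses a bag $F$ only if its pair is requested by a pair in $F$. This allows at most $(s+1)n^3$ tests. A test of kind (b) uses $F$ only if its pair requests an unpopular pair in $F$. This allows at most $s^2n^2$ tests. So Lemma \ref{lem:blocktests} provides sets $X'_i$ that pass the tests of all blocks.

Suppose that a pair $e=\{u,v\}$ is not close and survives both refinements. Let $y\in W(e)$, and let $C$ be its cell in the first refinement. Since $|V_u\cap C|=|V_v\cap C|$ and $y\in D(u,v)$, there is $y'\in C$ such that $\{y,y'\}$ crosses $e$. This pair is requested by $e$. The first refinement did not separate it, so it is unpopular by (a). This holds for every $y\in W(e)$, so $e$ has a test of kind (b). The first refinement therefore separates $u$ from $v$, a contradiction.
\end{proof}

\subsection{The final partition}
Fix a non-singleton block $B$ of scale $s$. We need one property of the arrows from Appendix \ref{app:blocks}.

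\begin{lemma}\label{lem:arrow}
Suppose that $u$ and $u'$ are close, that $A(y,u)\ne A(y,u')$, and that $u\in D(y,y_0)$ for some $y_0\in Q(y)$. Then $y\to u$ or $y\to u'$.
\end{lemma}
\begin{proof}
If $|Q(y)|\le2s$, then $y_0$ alone gives $y\to u$. Otherwise, since $|D(u,u')|\le s$, more than half of the vertices $y'\in Q(y)$ satisfy $A(y',u)=A(y',u')$. For each of them, $D(y,y')$ contains $u$ or $u'$. So one of $u,u'$ lies in $D(y,y')$ for more than a quarter of $Q(y)$.
\end{proof}

Let $\pi$ be the partition of $B$ from Lemma \ref{lem:close}, and let $C,C'$ be cells of $\pi$, possibly equal. Call $y\in C$ \emph{mixed on $C'$} if $A(y,\cdot)$ is not constant on $C'$. For every such $y$ there is $b\in\{0,1\}$ such that
\begin{equation}\label{eq:bit}
y\to u\quad\text{for all $u\in C'$ that are mixed on $C$ and have $A(y,u)=b$.}
\end{equation}
Indeed, a vertex that is mixed on $C$ lies in $D(y,y_0)$ for some $y_0\in C\subseteq Q(y)$. Exceptions for both values of $b$ would thus contradict Lemma \ref{lem:arrow}.

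The \emph{type} of $y$ toward $C'$ records whether $y$ is mixed on $C'$. If so, it records the least $b$ satisfying \eqref{eq:bit}. If not, it records the constant value of $A(y,\cdot)$ on $C'$. Let $\pi_1$ refine $\pi$ by the types toward all cells of $\pi$. Let $\pi_B$ refine $\pi_1$ by the numbers of neighbors in all cells of $\pi_1$. Both are definable. We check \eqref{eq:cell}.

Take cells $C_2\subseteq C_1\subseteq C$ and $C_2'\subseteq C_1'\subseteq C'$ of $\pi_B$, $\pi_1$ and $\pi$, respectively. If the vertices of $C_1$ are not mixed on $C'$, or those of $C_1'$ are not mixed on $C$, then $A$ is constant on $C_1\times C_1'$. Otherwise let $b$ be the bit of $C_1$ toward $C'$, and $b'$ the bit of $C_1'$ toward $C$. For $y\in C_1$ and $u\in C_1'$,
\[
A(y,u)=b\ \Longrightarrow\ y\to u,\qquad\qquad A(y,u)=b'\ \Longrightarrow\ u\to y .
\]

\paragraph{Case 1: $b=b'$.}
If $A(y,u)=b$, then $y\to u\to y$, so $y$ and $u$ lie in the same child. Hence $A(y,u)=1-b$ whenever they lie in different children.

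\paragraph{Case 2: $b\ne b'$.}
Suppose that $y,y'\in C_2$ and $u\in C_2'$ satisfy $A(y,u)\ne A(y',u)$, say with $A(y,u)=b$. The vertices $y$ and $y'$ have equally many neighbors in $C_1'$. So some $u'\in C_1'$ has $A(y,u')=b'$ and $A(y',u')=b$. Then
\[
y\to u\to y'\to u'\to y,
\]
and $y,y',u$ all lie in the same child.

Consequently, if $y\in C_2$ and $u\in C_2'$ lie in different children, then $A(\cdot,u)$ is constant on $C_2$. By symmetry, $A(y,\cdot)$ is constant on $C_2'$. For two such pairs $(y,u)$ and $(\tilde y,\tilde u)$ we get $A(y,u)=A(\tilde y,u)=A(\tilde y,\tilde u)$.

\medskip
This proves \eqref{eq:cell}. The parameters $\bar Z$ are the codes of the two marks, the sets $X_i$, and the sets $X'_i$. Their number is an absolute constant. \qed

\section{Proofs of Theorem \ref{thm:counter} and Corollary \ref{cor:order}}\label{app:counter}
Fix a valid $\bar Z$ and its cell decomposition. For $v\in B$, let $i_B(v)$ be the index of the cell of $v$ in $\pi_B$. We label the tree of blocks as follows.
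\begin{itemize}
\item A leaf $\{v\}$ is labeled by the list of the numbers $i_B(v)$ over its proper ancestors $B$, from the root down.
\item Any other block $B$ is labeled by its number of cells and by a $0/1$ matrix $A_B$. Here $A_B(i,i')=1$ if some edge between different children of $B$ joins cell $i$ to cell $i'$.
\end{itemize}
Labels are strings of polynomial length with definable entries. So they are definably ordered, with leaf labels first.

Let $\Lambda$ be the group of label-preserving automorphisms of the rooted tree, acting on $V$ through the leaves. Let $\phi\in\Lambda$, and let $B$ be the least block containing two distinct vertices $u,v$. Then $\phi B$ is the least block containing $\phi u$ and $\phi v$. By \eqref{eq:cell},
\[
A(u,v)=A_B\big(i_B(u),i_B(v)\big)=A_{\phi B}\big(i_{\phi B}(\phi u),i_{\phi B}(\phi v)\big)=A(\phi u,\phi v).
\]
So $\Lambda\le\Aut(G)$. The number $L$ of orbits of $\Lambda$ on $m$-colorings is therefore at least $P_G(m)$. We will step through these orbits.

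\subsection{Comparing subtrees}
Given a linear preorder $\kappa$ on blocks, define a linear preorder $\preceq_\kappa$ on the blocks of each depth, starting with the greatest depth. First compare two blocks by $\kappa$. If they tie, list the children of each in non-increasing order and compare the lists lexicographically, a proper prefix being smaller.

\begin{lemma}\label{lem:compare}
If $\kappa$ is defined by a formula, or by a colored formula, then so is $\preceq_\kappa$.
\end{lemma}
\begin{proof}
Use the following recursive procedure on two distinct blocks $B,B'$ of equal depth. If $\kappa$ separates them, return its answer. Otherwise repeat these steps.
\begin{enumerate}
\item If one block has no undeleted child, return that it is smaller, or return a tie if neither has one.
\item Find a largest undeleted child of each block, by scanning its undeleted children in any order and making recursive comparisons.
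\item Compare these two children recursively. If they differ, return the answer. Otherwise delete both.
\end{enumerate}
A call keeps a bounded number of marks on $B$ and $B'$, namely their roles as arguments, its current instruction and the last value returned. It also keeps a bounded number on their children: deleted, scanned, and largest so far. It erases its marks when it returns.

The calls on the stack have arguments of distinct depths. So a block carries the marks of at most two calls, once as an argument and once as a child, and the running call is the deepest one. The whole stack is thus a bounded number of subfamilies of blocks, and one step of the procedure is definable. Every choice of scanning orders gives the same answer. Lemma \ref{lem:marks} and transitive closure complete the proof.
\end{proof}

Apply the lemma with $\kappa$ the order of labels. Two blocks of equal depth tie exactly when their labeled subtrees are isomorphic. We then say that they have the same \emph{shape}. The shapes at each depth are definably ordered.

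If $G$ has no nontrivial automorphism, then $\Lambda$ is trivial, so siblings have distinct shapes. Order two vertices by the shapes of the children that contain them in their least common block. This is a linear order, which proves Corollary \ref{cor:order}.

\subsection{The successor}
Given $\chi$, apply Lemma \ref{lem:compare} again, with $\kappa$ comparing depth, then shape, and then color in the case of leaves. Call the result $\preceq$. Two blocks tie exactly when their colored labeled subtrees are isomorphic.

The same recursion linearly orders the isomorphism classes of all colorings of a given shape. The \emph{rank} of a colored block is the position of its class in this order, counted from $0$. By induction, the rank is $0$ exactly when all colors in the block are $0$. It is maximal exactly when all colors are $m-1$, and we then call the block \emph{full}. The root has $L$ possible ranks.

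List the children of a block in non-decreasing $\preceq$-order, and let $(r_1,\dots,r_d)$ be their ranks. The list of shapes does not depend on the coloring. The classes of colorings of the block correspond to the lists of ranks that are non-decreasing within each shape. They are ordered lexicographically from the right.

The next list is therefore obtained by finding the first entry that can be increased while the later entries stay fixed, adding $1$ to it, and setting all earlier entries to $0$. That entry belongs to the last of the $\preceq$-least non-full children. So the following procedure raises the rank of a non-full block by exactly one, by induction on its height.
\begin{enumerate}
\item If the block is a leaf, add $1$ to its color.
\item Otherwise choose a $\preceq$-least non-full child $B'$. Reset to color $0$ every other child $B''$ with $B''\preceq B'$, and continue in $B'$.
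\end{enumerate}
The resets do not affect $B'$, so all comparisons can be made in the original coloring. Run from the root, the procedure is a loop whose state is the current block and the set of vertices reset so far. Fullness is inclusion in $F$. Hence there is a colored formula $\mathrm{Step}(R,I,F;\bar Z)$ saying that some run resets $R$ and ends at the leaf $I$.

The choice in step 2 is between siblings with isomorphic colored labeled subtrees. So the pair $(R,I)$ is unique up to an element of $\Lambda$ that preserves $\chi$, and this is the sense in which ``exactly one pair'' is to be read in Theorem \ref{thm:counter}. Every pair satisfying $\mathrm{Step}$ raises the rank of the root by exactly one, and Appendix \ref{app:upper} uses only this property and the existence of such a pair. Whichever pairs are chosen, the all-$0$ coloring reaches the all-$(m-1)$ coloring in exactly $L-1$ steps, and $L\ge P_G(m)$. \qed

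\end{document}
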